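# Untrimmed Nonstationary Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimality theory for cross-validation with a nonstationary regressor evaluates the criterion on a fixed compact set, which holds a vanishing fraction of the sample. Applications use the whole sample. We expand this untrimmed criterion for the Nadaraya-Watson estimator, uniformly over bandwidths from $n^{-1/2+\eta}$ to $n^{1/2-\eta}$. Even with iid errors, leave-one-out cross-validation estimates the squared error plus a distortion, proportional to the change in the regression function between the sample extremes. For Gaussian autoregressions with drift of order $1/x$ and recurrence index $\beta$, it is optimal when $\beta>1/2$. It is not optimal when $\beta<1/2$, or for the random walk. In predictive regressions its inefficiency is an explicit, unbounded function of the correlation between the innovations, and equals about five at the correlation typical of the dividend-price ratio. Deleting time blocks much longer than the squared bandwidth restores optimality in all these cases. Blocks of the order of the squared bandwidth do not suffice.

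**Keywords:** Bandwidth Selection, Null Recurrence, Block Cross-Validation, Predictive Regressions.

## 1 Introduction

Kernel regression with a nonstationary regressor is well understood at a fixed point (Karlsen and Tjøstheim (2001), Wang and Phillips (2009)). Less is known about choosing its bandwidth. Applied work relies on cross-validation, which is asymptotically optimal for independent data (Härdle and Marron (1985)) and for mixing data (Härdle and Vieu (1992), Xia and Li (2002)).

Bandi, Corradi and Wilhelm (2016), henceforth BCW, ask whether the method can be trusted whatever the persistence of the regressor. Their optimality theorem for $\beta$-recurrent Markov chains concerns a criterion trimmed to a fixed compact set. When $\beta<1$, that set contains only about $n^\beta$ of the $n$ observations. The criterion used in practice, including in BCW's simulations and application, sums over all $n$. Almost all of its terms come from the region that the theory leaves out.

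This paper determines what the untrimmed criterion estimates. For regressors with a range of order $\sqrt n$, and up to smaller terms,

$$
\text{leave-one-out criterion}=\text{constant}+\text{squared error}-2c_1(h)\,\big[\mu(\max_t X_t)-\mu(\min_t X_t)\big],
$$

where $\mu$ is the regression function and $c_1$ is explicit. The last term has a simple source. Deleting an observation removes its error from the responses, but not from the design. The accompanying shock pushes the following regressors to one side of the deleted point, and a local constant fit turns this imbalance into a prediction that is correlated with the deleted error.

The expansion has three consequences.

1. In null recurrent autoregressions with drift of order $1/x$, the validity of leave-one-out cross-validation changes at $\beta=1/2$. The Gaussian random walk is on the failing side (Theorem 3).
2. In predictive regressions, the criterion acts as if the innovation correlation of Stambaugh (1999) had the opposite sign. The resulting efficiency loss is unbounded (Theorem 4).
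3. Deleting blocks of $\lceil h^2\log n\rceil$ consecutive observations is optimal in all these models, and for large classes of nonlinear regressions. The rule uses no knowledge of $\beta$, the slope or the correlation (Theorem 2).

None of this contradicts BCW's statement about the trimmed criterion. It shows that their practical conclusions, that ordinary cross-validation is safe at every level of persistence and is unaffected by the innovation correlation, do not carry over to the procedure as implemented.

Deleting blocks is a classical remedy for serial dependence (Chu and Marron (1991), Burman et al. (1994), Hall et al. (1995)). In stationary autoregressions with uncorrelated errors it is regarded as unnecessary (Burman and Nolan (1992), Bergmeir et al. (2018)). Here it is needed although the errors are iid. Sun and Li (2011) and Phillips and Wang (2023) found that the random part of a local constant bias can matter to first order, in functional-coefficient models with a stationary smoothing variable. The same effect appears in our squared error. Guerre (2004) and Delattre and Gaïffas (2011) give pointwise adaptive bandwidths without mixing, by other methods. We know of no earlier optimality or suboptimality theorem for untrimmed cross-validation with a nonstationary smoothing variable.

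Section 2 presents the model. Section 3 contains the expansion and the optimal criterion. Sections 4 and 5 treat autoregressions and predictive regressions. The proofs are in the appendix.

## 2 The Model

Let $X_0=0$, write $x_t=X_{t-1}$, and suppose that for $t=1,\dots,n$,

$$
Y_t=\mu(x_t)+u_t,\qquad X_t=x_t+d_t+v_t. \tag{1}
$$

The function $\mu$ and the drifts $d_t$ may depend on $n$. The letter $C$ denotes positive constants that do not.

**Assumption 1.**

1. *The pairs $(u_t,v_t)$ are iid copies of a fixed pair $(u,v)$. They are adapted to a filtration $(\mathcal F_t)$, and $(u_t,v_t)$ is independent of $\mathcal F_{t-1}$. They have mean zero and positive variances $\sigma_u^2,\sigma_v^2$, and $Ee^{|u|/C}<\infty$. The variable $v$ has a twice continuously differentiable density $f$ with $|f(y)|+|f'(y)|+|f''(y)|\le Ce^{-|y|/C}$.*
2. *The drift $d_t$ is $\mathcal F_{t-1}$-measurable, and $|d_t|\le \alpha/(1+|x_t|)+C|x_t|/n$ for a constant $\alpha\ge0$.*
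3. *The function $\mu$ is nonrandom and Lipschitz, with constant $\lambda=\lambda_n\le C$.*
4. *The length $R$ of $\mathcal R=[\min_t x_t,\max_t x_t]$ satisfies $\sqrt n/R=O_p(1)$.*

The dependence between $u$ and $v$ is unrestricted, and $X_t$ need not be Markov. The case $\alpha=0$ includes unit roots and roots local to unity. There part 4 is automatic, because $\max_{t<n}|\sum_{i\le t}v_i|\le(1+C)R$. Section 4 gives examples with every recurrence index in $(0,1)$.

Let $K_h$ be the $N(0,h^2)$ density, the kernel that BCW implement, and define

$$
L(x)=\sum_{t=1}^nK_h(x_t-x),\qquad \hat\mu(x)=\frac1{L(x)}\sum_{t=1}^nK_h(x_t-x)Y_t .
$$

Fix $\eta\in(0,1/2)$ and let $h$ range over $H_n=[n^{-1/2+\eta},n^{1/2-\eta}]$. Up to the factor $n^\eta$, this runs from the typical spacing of the regressors to their range. The loss is $n$ times the untrimmed average squared error,

$$
\mathrm{SE}(h)=\sum_{t=1}^n\big(\hat\mu(x_t)-\mu(x_t)\big)^2 .
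$$

For an integer $1\le b\le(1+h)^2\log^2n$, cut $\{1,\dots,n\}$ into consecutive blocks of length $b$, merging any remainder into the last block. Let $B(t)$ be the block containing $t$, and let $\hat\mu^{-B}$ be the estimator computed without block $B$. Define

$$
\mathrm{CV}_b(h)=\sum_{t=1}^n\big(Y_t-\hat\mu^{-B(t)}(x_t)\big)^2 .
$$

Leave-one-out cross-validation is $b=1$. Minimizers may be taken up to an additive error of one. A bandwidth $\hat h$ is *optimal over* $H$ if $\mathrm{SE}(\hat h)/\inf_{h\in H}\mathrm{SE}(h)\to_p1$.

## 3 What the Untrimmed Criterion Estimates

Set

$$
\ell=\log n,\qquad \theta=n^{-\eta/50},\qquad w=1+h,\qquad a=1+\lambda h^2,\qquad W=W(h)=a^2/h .
$$

We write $A\lesssim A'$ for $|A|\le CA'$. We write $A\prec A'$, or $A=O_\prec(A')$, if with probability tending to one $|A|\le\ell^CA'$, up to an additive term smaller than every power of $n$. Such a bound is always simultaneous in $h\in H_n$, in $b$, in time indices, and in locations $|x|\le2\ell\sqrt n$.

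A *cell* is a dyadic interval with length in $(h/2,h]$. A *stretch* is a dyadic interval with length $r\in[w/\theta,2w/\theta)$.

Four lemmas precede the main theorem. Let $PG(z)=EG(z+v)$ and $\varphi(\xi)=Ee^{i\xi v}$.

**Lemma 1.** *Under Assumption 1.1 there is a function $k$, with $|k(y)|\le Ce^{-|y|/C}$, that has the following property. Let $G$ be Lipschitz, with $G$ and $G'$ exponentially decaying and $\int G=0$. Put*

$$
\Gamma(z)=\int_{-\infty}^zG,\qquad U(z)=\int_{-\infty}^z k*\Gamma,\qquad \Psi=G+U .
$$

*Then $P\Psi=U$, so that $\Psi-P\Psi=G$.*

Lemma 1 solves the Poisson equation of the random walk. As in Gordin and Lifšic (1978), this converts sums over the design into martingales. We apply it to

$$
G_x(z)=K_h(z-x)\big(\mu(z)-\bar\mu(x)\big),\qquad\bar\mu=K_h*\mu,
$$

and call the resulting functions $\Gamma_x,U_x,\Psi_x$. Define

$$
g_x(z;u,v)=K_h(z-x)u+\Psi_x(z+v)-U_x(z),\qquad V(h,x)=\int Eg_x(z;u,v)^2\,dz .
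$$

With $Z(\xi)=-i\xi\,(e^{i\xi v}-\varphi(\xi))/(1-\varphi(\xi))$, define also

$$
c_b(h)=\frac{h^2}{2\pi}\int e^{-h^2\xi^2/2}\,E[uZ(\xi)]\;\frac1b\sum_{j=0}^{b-1}\varphi(\xi)^j\,d\xi . \tag{2}
$$

When $\mu$ is affine with slope $\kappa$, $V(h,x)$ equals

$$
V_\kappa(h)=\frac1{2\pi}\int e^{-h^2\xi^2}E\big|u+\kappa h^2Z(\xi)\big|^2d\xi . \tag{3}
$$

Finally, let $\Lambda(y)=\sum_tf(y-x_t-d_t)$ be the predictable occupation density. Call $x$ *central* if $\alpha>0$ and $|x|\le w\theta^{-2}$.

**Lemma 2.** *Let Assumption 1 hold.*

*(a) If $x$ is not central, then $\sup_{|y-x|\le4r}|\Lambda(y)-\Lambda(x)|\prec\theta\Lambda(x)+w\theta^{-2}$.*

*(b) Let $\mathcal G=\{x:|x|\ge n^{1/2-\eta/8},\ n^{1/2-\eta/2}\le\Lambda(x)\le n^{1/2+\eta/8}\}$. The Lebesgue measure of $\mathcal R\setminus\mathcal G$ is $O_\prec(\theta^6\sqrt n)$.*

Lemma 2 says that the design is locally flat over almost all of its range. The remaining part includes the edges and may contain most of the loss. The next lemma controls it. Call a real function *tame* on a cell if it extends analytically to the complex $h\ell^{-C_0}$-neighborhood of the cell and is bounded there by $n^{C_0}$. Here $C_0$ is any fixed constant.

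**Lemma 3.** *Let Assumption 1 hold. Simultaneously for all cells $I$, time intervals $B$, $j\in\{0,1\}$ and functions $F$ tame on $I$,*

$$
\Big(\sum_{t\in B,\,x_t\in I}u_t(F-j\mu)(x_t)\Big)^2\prec\sum_{t\in B,\,x_t\in I}(F-j\mu)^2(x_t),\qquad h\sup_I|F'|\prec\sup_I|F| .
$$

Because the bound is simultaneous, $F$ may depend on the whole sample. We never condition on the regressors, which in an autoregression determine the errors.

**Lemma 4.** *Let Assumption 1 hold. Uniformly in $h\in H_n$,*

$$
\mathrm{SE}(h)\ge\int_{\mathcal R}V(h,x)\,dx-o_p(RW).
$$

*Let $T=\alpha^2\sum_t(1+|x_t|)^{-2}$. Uniformly over those $h\in H_n$ with $wT\le n^{1/2-\eta}$,*

$$
\mathrm{SE}(h)=(1+o_p(1))\sum_t(\bar\mu-\mu)^2(x_t)+\int_{\mathcal R}V(h,x)\,dx+o_p(RW).
$$

Lemma 4 is the bias-variance decomposition over the whole range. We can now state the expansion. Let

$$
\mathrm{Gap}_b(h)=\mathrm{CV}_b(h)-\sum_tu_t^2-\mathrm{SE}(h),\qquad\Delta=\mu(\max_tx_t)-\mu(\min_tx_t).
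$$

**Theorem 1.** *Let Assumption 1 hold. The following statements hold uniformly in $h\in H_n$ and $1\le b\le(1+h)^2\log^2n$.*

*(a) If $b=1$, or if $\mu$ is affine, then*

$$
\mathrm{Gap}_b(h)=-2c_b(h)\Delta+o_p\big(\mathrm{SE}(h)+RW\big).
$$

*(b) In all cases,*

$$
|\mathrm{Gap}_b(h)|\le C\,(h^2/b)^{1/4}RW+o_p\big(\mathrm{SE}(h)+RW\big).
$$

**Remark 1.** By (b), the leave-one-out distortion is $o_p(\mathrm{SE}+RW)$ when $h\to0$, which is the only case that trimmed theory considers. By (a), the same holds for bounded $h$ when $\mu$ is bounded, as in BCW's periodic simulation design. The distortion matters when $\mu$ has a trend and little curvature. The best bandwidth then does not shrink. □

### 3.1 An optimal criterion

The regressor needs about $h^2$ periods to leave a window of width $h$. Theorem 1(b) shows that deleting longer blocks removes the distortion. To conclude optimality we need the variance to have its natural order.

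**Assumption 2.** *The set $H\subseteq H_n$ satisfies $\sup_{h\in H}RW(h)\big/\int_{\mathcal R}V(h,x)\,dx=O_p(1)$.*

**Lemma 5.** *Let Assumption 1 hold, with $E\operatorname{var}(u|v)>0$. Then Assumption 2 holds in each of the following cases:*

*(a) $\lambda h^2$ is bounded on $H$, with no further condition on $\mu$;*

*(b) $H=H_n$ and, for some $\varepsilon>0$, either $\mu'$ or $-\mu'$ is at least $\varepsilon\lambda$ almost everywhere on $[-\varepsilon\sqrt n,\varepsilon\sqrt n]$.*

Assumption 2 also holds with $H=H_n$ in all the models of Sections 4 and 5.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $b(h)=\lceil h^2\log n\rceil$. A minimizer $\hat h_*$ of $\mathrm{CV}_{b(h)}(h)$ over $H$ is optimal over $H$. The same is true for any admissible block lengths with $\inf_{h\in H}b(h)/h^2\to\infty$.*

For $h\le(\log n)^{-1/2}$, this criterion is ordinary leave-one-out cross-validation.

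## 4 Recurrent Autoregressions

Consider BCW's autoregression with constant conditional variance,

$$
X_t=\mu(X_{t-1})+v_t,\qquad\mu(x)=x+d(x),\qquad\lim_{|x|\to\infty}x\,d(x)=(\tfrac12-\beta)\sigma_v^2 . \tag{4}
$$

Here $d$ is a fixed Lipschitz function and $0<\beta<1$. This is (1) with $Y_t=X_t$ and $u=v$. Chains of this type go back to Lamperti (1960). The random walk is $d\equiv0$, with $\beta=1/2$.

**Theorem 3.** *Let (4) and Assumption 1.1 hold, with $f>0$. The chain visits any compact interval of positive length $n^{\beta+o_p(1)}$ times. Let $\hat h$ minimize $\mathrm{CV}_1$ over $H_n$.*

*(a) For every $\beta\in(0,1)$, the block bandwidth $\hat h_*$ is optimal over $H_n$.*

*(b) If $\beta>1/2$, then $\hat h$ is optimal over $H_n$.*

*(c) Suppose that $\beta<1/2$ or $d\equiv0$. Locally uniformly in $h\in(0,\infty)$,*

$$
\frac{\mathrm{SE}(h)}R\to_pV_1(h),\qquad\frac{\mathrm{CV}_1(h)-\sum_tv_t^2}R\to_pV_1(h)-2c_1(h).
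$$

*If $c_1'$ has no zero, which is the case for Gaussian innovations, there is $\varepsilon>0$ such that*

$$
\Pr\Big\{\mathrm{SE}(\hat h)\ge(1+\varepsilon)\inf_{h\in H_n}\mathrm{SE}(h)\Big\}\to1 .
$$

The threshold reflects a competition between two regions. The center contributes about $n^\beta$ observations at which the estimator is biased. The rest of the range contributes about $\sqrt n$ unit windows on which $\mu$ is nearly linear. When $\beta>1/2$, the center outweighs the distortion.

**Remark 2.** For standard normal innovations, put $S(y)=\sum_{j\ge1}(j+y)^{-3/2}$. Then (2) and (3) give

$$
\sqrt{2\pi}\,V_1(h)=\frac1{\sqrt2\,h}+\frac h{2\sqrt2}+2(h^2+h^4)S(2h^2),\qquad\sqrt{2\pi}\,c_1(h)=h^2S(h^2).
$$

Numerically, $V_1$ is minimized near $0.41$ and $V_1-2c_1$ near $0.60$. The ratio of the corresponding losses is about $1.15$. □

## 5 Stock-Return Predictability

The loss can be much larger when the slope is small. Let $X_t$ have a unit root or a root local to unity, and let

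$$
Y_t=\mu_0+\kappa_nX_{t-1}+u_t,\qquad n^{-1+3\eta}\le\kappa_n\to0 . \tag{5}
$$

For example, $\kappa_n\asymp n^{-1/2}$ keeps the predictable and unpredictable parts of $Y_t$ of the same order. A negative slope is covered by changing the sign of $Y_t$. Let $\rho=\operatorname{corr}(u,v)\in(-1,1)$, and define

$$
F_\rho(y)=\frac{1+2\rho y+y^2}{\sqrt y},\qquad y_\rho=\frac{\sqrt{\rho^2+3}-\rho}3,\qquad\rho_\tau=\rho\Big(1-\frac{2\sqrt2}{1+\sqrt{1+\tau}}\Big).
$$

The point $y_\rho$ is the unique minimizer of $F_\rho$ on $(0,\infty)$.

**Theorem 4.** *Let (5) and Assumption 1 hold, with $\alpha=0$. Fix $\tau\in[0,\infty)$, and let $\hat h$ minimize $\mathrm{CV}_{b(h)}(h)$ over $H_n$, where $b(h)=\max\{1,\lceil\tau h^2/\sigma_v^2\rceil\}$. Then*

$$
\frac{2\kappa_n\hat h^2}{\sigma_u\sigma_v}\to_py_{\rho_\tau},\qquad\frac{\mathrm{SE}(\hat h)}{\inf_{h\in H_n}\mathrm{SE}(h)}\to_p\frac{F_\rho(y_{\rho_\tau})}{F_\rho(y_\rho)} .
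$$

*The last limit equals one if and only if $\rho=0$, and it diverges as $\rho\downarrow-1$. The block bandwidth $\hat h_*$ is optimal over $H_n$ for every $\rho$.*

Thus no fixed multiple of $h^2$ is a sufficient block length, and the condition $b/h^2\to\infty$ in Theorem 2 is sharp in order.

Leave-one-out cross-validation is $\tau=0$. It replaces $\rho$ by $\rho_0=-(\sqrt2-1)\rho$, which has the wrong sign. The limiting ratios are as follows.

| $\rho$ | 0.95 | 0 | −0.5 | −0.9 | −0.95 | −0.99 |
|---|---|---|---|---|---|---|
| Leave-one-out | 1.13 | 1 | 1.12 | 2.80 | 4.99 | 22.6 |
| Blocks of length $\lceil h^2\log n\rceil$ | 1 | 1 | 1 | 1 | 1 | 1 |

For market returns and the dividend-price ratio, the slope is positive and $\rho$ is about $-0.95$ (Lewellen (2004)).

**Remark 3.** For large $h$, the estimator behaves as if its errors were $u_t+2\kappa_nh^2v_t/\sigma_v^2$. When $\rho$ is near $-1$, the best bandwidth nearly cancels the two terms. Leave-one-out cross-validation misses this cancellation. □

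## 6 Conclusions

With a nonstationary regressor, trimming changes whether cross-validation works. The untrimmed leave-one-out criterion has a first-order distortion even under iid errors. It fails for the Gaussian random walk and can be arbitrarily inefficient in predictive regressions. Tying the deleted block to the time the regressor spends in one kernel window repairs it.

Our results concern the local constant estimator with a normal kernel, iid innovations with exponential moments, and regressors with a range of order $\sqrt n$. They do not cover the untrimmed stationary case, or leave-one-out cross-validation in (4) with $\beta=1/2$ and $d\not\equiv0$.

## A Proofs

### A.1 Preliminaries

Subtracting a constant from $Y_t$, we may assume $\mu(0)=0$. We repeatedly use

$$
a^2=hW,\qquad W\ge1/h,\qquad\lambda w^2\lesssim a,\qquad b\prec w^2,\qquad w\le w^2/h\lesssim\theta^{50}\sqrt n .
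$$

Let $M$ be a square-integrable martingale with $M_0=0$ and increments $\xi_i$, and put $\Sigma_t=\sum_{i\le t}(\xi_i^2+E[\xi_i^2|\mathcal F_{i-1}])$. Then $\exp(zM_t-z^2\Sigma_t/2)$ is a supermartingale for each real $z$ (Bercu and Touati (2008)). Apply the maximal inequality with $z=\pm2^j$, $|j|\le n^5$, and take a union bound. For any family of $\exp(\ell^C)$ martingales, this gives

$$
M_t^2\prec\Sigma_t \tag{A.1}
$$

whenever $\Sigma_t\le e^{n^4}$. No additive term is needed when also $\Sigma_t\ge e^{-n^4}$.

The bound is pathwise, so $\Sigma_t$ may be estimated on any event of probability tending to one. Continuous parameters are handled by a grid of mesh $e^{-\ell^2}$. Our increments are Lipschitz in these parameters with constants polynomial in $n$, as are the logarithms of the kernel weights. Innovations larger than $\ell^2$ contribute negligibly to conditional moments.

Since $E[X_t^2|\mathcal F_{t-1}]\le(1+C/n)X_{t-1}^2+C$, we have $EX_n^2\lesssim n$. The supermartingale maximal inequality also gives $\max_t|X_t|=O_p(\sqrt n)$. We work on the event that $\max_t|X_t|\le\ell\sqrt n$ and $\max_t(|u_t|+|v_t|)\le\ell^2$. Moreover,

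$$
X_t-X_i\prec|t-i|^{1/2}. \tag{A.2}
$$

To see this, put $m=|t-i|$. Sums of at most $m$ consecutive innovations are $\prec\sqrt m$ by (A.1). So is the drift accumulated outside $[-\sqrt m,\sqrt m]$. Split the path at its first and last visits to that interval, if there are any.

For an interval $I$ and a nonrandom function $|\psi|\le1$, the compensator of $\sum_t(\psi1_I)(X_t)$ is $\int_I\psi\Lambda$. Applying (A.1), first with $\psi=1$, gives

$$
\sum_{x_t\in I}\psi(x_t)-\int_I\psi\Lambda\prec\Big(\int_I\Lambda\Big)^{1/2}+1. \tag{A.3}
$$

Uniformity in the endpoints follows by monotonicity, applied to the positive and negative parts of $\psi$.

### A.2 Proofs of Section 3

**Proof of Lemma 1.** Write $\widehat G(\xi)=\int G(z)e^{-i\xi z}dz$, so that $\widehat{PG}=\varphi\widehat G$. In a thin strip around the real axis, $\varphi$ is analytic and $O((1+|\xi|)^{-2})$, and the only zero of $1-\varphi$ is a double zero at the origin. Define

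$$
\widehat k=-\frac{\xi^2\varphi}{1-\varphi}=-\xi^2\varphi-\frac{\xi^2\varphi^2}{1-\varphi}.
$$

The first term is the transform of $f''(-\,\cdot)$. The second is analytic and $O((1+|\xi|)^{-2})$ in the strip. Shifting the contour shows that its inverse transform decays exponentially.

Since $\widehat G=i\xi\widehat\Gamma$, the derivative of $U-PU-PG$ has transform zero. The function vanishes at $-\infty$, so $U=PU+PG=P\Psi$. Q.E.D.

We record three consequences of Lemma 1.

*A telescoping identity.* Since $x_t+v_t=X_t-d_t$,

$$
\sum_{p<t\le q}G(x_t)=\sum_{p<t\le q}\big[\Psi(x_t+v_t)-U(x_t)\big]+\Psi(X_p)-\Psi(X_q)+\sum_{p<t\le q}\big[\Psi(X_t)-\Psi(X_t-d_t)\big]. \tag{A.4}
$$

The first sum on the right is a martingale.

*Pointwise bounds.* Put $\mathcal E_s=e^{-|z-x|/(Cs)}$. From $|\mu(z)-\bar\mu(x)|\le\lambda(|z-x|+h)$, $U_x'=k*\Gamma_x$ and $U_x''=k*G_x$, we obtain

$$
|G_x|+h|G_x'|+h^{-1}|\Gamma_x|\lesssim\lambda\mathcal E_h,\qquad h^{-1}|U_x'|+|U_x''|\lesssim\lambda\mathcal E_w,\qquad|\Psi_x|\lesssim a. \tag{A.5}
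$$

These functions are analytic in $x$. The bounds persist for $|\operatorname{Im}x|\le h$, because $\int G_x=0$ there too. For $|u|,|v|\le\ell^2$, it follows that

$$
|g_x(z;u,v)|+h|\partial_zg_x(z;u,v)|\prec\frac1h1\{|z-x|\le h\ell^3\}+\frac aw1\{|z-x|\le w\ell^3\}. \tag{A.6}
$$

*Fourier formulas.* The function $z\mapsto\Psi(z+v)-U(z)$ has transform $-\widehat\Gamma Z$. Also,

$$
E|Z(\xi)|^2=\frac{\xi^2(1-|\varphi|^2)}{|1-\varphi|^2}\asymp1+\xi^2,\qquad Z(\xi)\to\frac{2v}{\sigma_v^2}\ \text{ in }L^2\text{ as }\xi\to0 . \tag{A.7}
$$

By Plancherel's theorem,

$$
\int E\big(\Psi(z+v)-U(z)\big)^2dz\asymp\|\Gamma\|_2^2+\|G\|_2^2. \tag{A.8}
$$

For $G_x$ the right side is $\lesssim\lambda^2(h^3+h)\lesssim W$. Hence $V\lesssim W$.

Define $\gamma_j(x)=E[u\,P^j\Psi_x(x+v)]$. Then

$$
|\gamma_j(x)|\lesssim a/w\le W,\qquad|\gamma_j(x)|\lesssim W^{1/2}(1+j)^{-1/4}. \tag{A.9}
$$

The first bound follows from (A.5) and $Eu=0$, and it implies the second when $j=0$. For $j\ge1$, apply the Cauchy-Schwarz inequality to

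$$
\gamma_j(x)=-\frac1{2\pi}\int e^{i\xi x}\,\widehat\Gamma_x\,E[uZ]\,\varphi^j\,d\xi,
$$

using (A.7) and $\int|\varphi|^{2j}\lesssim j^{-1/2}$.

If $\mu$ has constant slope $\kappa$, then $\Gamma_x=-\kappa h^2K_h(\cdot-x)$. This gives (3) and $b^{-1}\sum_{j<b}\gamma_j=\kappa c_b(h)$. Finally, (2) and (A.7) give $|c_b(h)|\lesssim w$.

**Proof of Lemma 2.** (a) Let $J_j=[x-jr,x+jr]$ and $\Lambda_j=\sup_{J_j}\Lambda$, for $j$ up to a constant depending on $\eta$. The drift on these intervals is $\prec\theta/r$.

For $y,y'\in J_j$, take $G(z)=f(y-z)-f(y'-z)$, so that $\Lambda(y)-\Lambda(y')=\sum_tG(x_t+d_t)$. Here $|\Psi|\lesssim r$. The functions $G,G',U'$ are bounded and decay exponentially away from $J_j$. By (A.3), the number of observations within $\ell^3$ of $J_j$ is $\prec r\Lambda_{j+1}+1$. Hence (A.4) and (A.1) give

$$
\sup_{y,y'\in J_j}|\Lambda(y)-\Lambda(y')|\prec(r\Lambda_{j+1})^{1/2}+r+\theta\Lambda_{j+1}\lesssim\theta\Lambda_{j+1}+r/\theta .
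$$

In particular, $\Lambda_j\le\Lambda(x)+\ell^C(\theta\Lambda_{j+1}+r/\theta)$. Since $\Lambda\lesssim n$, a bounded number of iterations yields $\Lambda_5\prec\Lambda(x)+r/\theta$. Substitute this into the display with $j=4$.

(b) Since $\int\Lambda=n$, the points with $|x|<n^{1/2-\eta/8}$ or $\Lambda(x)>n^{1/2+\eta/8}$ have measure at most $3n^{1/2-\eta/8}$.

Fix $x$ with $n^{1/2-\eta/8}\le|x|\le\ell\sqrt n$. Put $z=n^{1/2-\eta/4}$ and $y=\ell^{C_1}n^{1/2-\eta/2}$, with $C_1$ large. While $|X_t-x|<z$, the drift is at most $\delta=Cn^{-1/2+\eta/8}$, and

$$
E[(X_{t+1}-x)^2|\mathcal F_t]\ge(X_t-x)^2+\sigma_v^2/2,\qquad E\big[|X_{t+1}-x|\,\big|\mathcal F_t\big]\le|X_t-x|+\delta+Ce^{-|X_t-x|/C}.
$$

Let $t_0$ be the first time that $|X_t-x|\le\ell^3$, and condition on $\mathcal F_{t_0}$ with $t_0<n$. Let $t_1$ be the first later time $t$ at which $|X_t-x|\ge z$, or $\sum_{t_0\le i<t}e^{-|X_i-x|/C}>y$, or $t=n$. Optional stopping in the first inequality gives $E(t_1-t_0)\lesssim z^2$. The second then gives

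$$
\Pr\{|X_{t_1}-x|\ge z\}\lesssim(\ell^3+y+\delta z^2)/z\lesssim n^{-\eta/8}.
$$

By (a) with $h=1$ and (A.3), with probability tending to one, every such $x$ with $\Lambda(x)<n^{1/2-\eta/2}$ satisfies $\sum_te^{-|x_t-x|/C}\le y$. If also $x\in\mathcal R$ and $|X_n-x|\ge z$, then $t_0<n$ and $|X_{t_1}-x|\ge z$. Integrating over $x$ and using Markov's inequality, these points have measure $\prec n^{1/2-\eta/8}$. The points within $z$ of $X_n$ have measure $2z$. Finally, $n^{-\eta/8}\le\theta^6$. Q.E.D.

**Proof of Lemma 3.** Cut $I$ into $O(\ell^{C_0})$ equal pieces. On each piece, Cauchy's estimates show that a Taylor polynomial of degree $\lceil\ell^2\rceil$ approximates $F$ and $F'$ to within $n^C2^{-\ell^2}$. Markov's inequality for the derivative of a polynomial gives the second claim.

Round the coefficients, in the rescaled variable, to multiples of $e^{-\ell^2}$. This produces a nonrandom family of $\exp(\ell^C)$ piecewise polynomials that approximates every tame function with negligible error. Apply (A.1) to this family. Q.E.D.

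If the observations used by a Nadaraya-Watson estimator include one within $h\ell^C$ of a cell, with $C\ge1$, then the estimator is tame on that cell. Indeed, adding $iy$ to $x$ multiplies the $t$-th weight by a common factor and by the phase $e^{iy(x_t-x)/h^2}$. For $|y|\le h\ell^{-C-2}$, this phase is close to one for every weight that is not negligible relative to the largest. The ratio is therefore analytic and $\lesssim\max_t|Y_t|$.

Thus $\hat\mu$ is tame on occupied cells. By (A.2), when $h\ge1$, $\hat\mu^{-B}$ is tame on the cells visited by $B$.

The following proposition holds throughout the range. Put $\zeta_B=\hat\mu^{-B}-\hat\mu$ and $m_I=\inf_{x\in I}hL(x)$.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) For $t\in B$, we have $\hat\mu(x_t)-\mu(x_t)\prec a/w$ and $\zeta_B(x_t)\prec a\sqrt b/(hL(x_t))$.*

*(b) Let $I$ be an occupied cell. For each block $B$ visiting $I$, let $F_B$ be a function, tame on $I$ if $h\ge1$, with $|F_B(x_t)|\le\varepsilon a\sqrt b/m_I$ whenever $t\in B$ and $x_t\in I$. Then*

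$$
\sum_{x_t\in I}u_tF_{B(t)}(x_t)\prec\varepsilon a,\qquad\sum_{x_t\in I}F_{B(t)}(x_t)^2\lesssim\frac{\varepsilon^2a^2b}{m_I}\prec\varepsilon^2a^2 .
$$

**Proof.** (a) By (A.1), with no additive term,

$$
\Big(\sum_iK_h(x_i-x)u_i\Big)^2\prec\sum_iK_h(x_i-x)^2 \tag{A.10}
$$

when the sums run over a time interval or its complement.

By (A.2), the retained observation closest to $x_t$ is at distance $\prec w$. Observations more than $h\ell$ farther away have negligible relative weight. So the noiseless part of $\hat\mu^{-B}(x_t)-\mu(x_t)$ is $\prec\lambda w\lesssim a/w$. The noise part is $\prec1$, which suffices when $h<1$.

For $h\ge1$, take $m=h^2\ell^{-C}$ with $C$ large. By (A.2), observations within $m$ periods of the closest retained one have at least half its weight. At least $m/4$ of them are retained: if $b\ge m/4$ its own block supplies them, and otherwise $B$ removes fewer than $m/2$. By (A.10), the noise part is $\prec1/h$. Therefore $\hat\mu^{-B}(x_t)-\mu(x_t)\prec a/w$, and the same argument applies to $\hat\mu$.

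Now

$$
L(x_t)\zeta_B(x_t)=-\sum_{i\in B}K_h(x_i-x_t)\big(Y_i-\hat\mu^{-B}(x_t)\big),
$$

and the last factor is $u_i+O_\prec(a/w)$. By (A.10), the sum is $\prec\sqrt b/h+ab/(hw)\prec a\sqrt b/h$.

(b) By (A.2), a block visiting $I$ has at least $b\ell^{-C}$ observations within $h$ of $I$. The number of such blocks is therefore $\prec m_I/b$. In particular, $b\prec m_I$.

Each block contributes $\prec\varepsilon ab/m_I$ to the first sum. This follows from Lemma 3 if $h\ge1$, and from $b\prec1$ if $h<1$. For the second sum, $I$ contains $\lesssim m_I$ observations. Q.E.D.

Call $x_0$ *dense* if it is not central and $h\Lambda(x_0)\ge w^2\theta^{-3}$. Points of $\mathcal G$ are dense for large $n$. Write

$$
e=\hat\mu-\bar\mu,\qquad D=\bar\mu-\mu,\qquad M_t(x)=\sum_{i\le t}g_x(x_i;u_i,v_i).
$$

**Proposition 2.** *Let Assumption 1 hold, and let $x_0$ be dense. Put $\Lambda=\Lambda(x_0)$ and $\delta=\alpha/(1+|x_0|)+\ell/\sqrt n$. For $\psi$ as in (A.3), any Lipschitz $F$, and any interval $J\subseteq[x_0-4r,x_0+4r]$ of length at least $h/2$,*

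$$
\sum_{x_t\in J}(\psi F)(x_t)-\Lambda\int_J\psi F\prec\theta\Lambda\int_J(|F|+h|F'|). \tag{A.11}
$$

*For $|x-x_0|\le2r$,*

$$
L(x)=\Lambda(1+O_\prec(\theta)),\qquad M_t(x)\prec\sqrt{\Lambda W},\qquad e(x)\prec\sqrt{W/\Lambda}+a\delta. \tag{A.12}
$$

*If $x_0\in\mathcal G$, then for the same $x$,*

$$
e(x)=M_n(x)/\Lambda+O_\prec\big(\theta\sqrt{W/\Lambda}\big). \tag{A.13}
$$

**Proof.** Lemma 2(a) gives $\Lambda(y)=\Lambda(1+O_\prec(\theta))$ for $|y-x_0|\le4r$. By (A.3), on every subinterval $I$ of length at most $h$,

$$
\sum_{x_t\in I}\psi(x_t)-\Lambda\int_I\psi\prec\theta\Lambda h .
$$

Cut $J$ into pieces of length of order $h$ and integrate by parts on each. This proves (A.11), and hence the claim for $L$. The claim for $M_t$ follows from (A.1) and (A.6).

Next, $L(x)e(x)=\sum_t[K_h(x_t-x)u_t+G_x(x_t)]$. Apply (A.4). By (A.5), the drift sum contributes $\prec\lambda\min(1,\delta/h)\,\Lambda(h+\delta)$ through $G_x$, and $\prec\lambda h\delta\,\Lambda w$ through $U_x$. Hence

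$$
L(x)e(x)-M_n(x)\prec a+a\delta\Lambda=\sqrt{\Lambda W}\,\big(\sqrt{h/\Lambda}+\delta\sqrt{h\Lambda}\big).
$$

At a dense point, $\sqrt{h/\Lambda}\le\theta$. On $\mathcal G$, also $\delta\sqrt{h\Lambda}\lesssim n^{-5\eta/16}\le\theta$. Q.E.D.

A stretch $J$ is *good* if it lies in $\mathcal R$ and meets $\mathcal G$. On a good stretch we use Proposition 2 with some $x_0\in J\cap\mathcal G$, and write $\Lambda$ or $\Lambda_J$ for $\Lambda(x_0)$. There are $\lesssim\Lambda r$ observations within $r$ of $J$, and all cells of $J$ are occupied.

The other stretches that meet $\mathcal R$ are *bad*. By Lemma 2(b), they contain $\prec\theta^6\sqrt n/h$ cells in total.

**Proof of Lemma 4.**

*Step (1): variance on a good stretch.* By Lemma 3, (A.11) with $F=e^2$, and (A.13),

$$
\sum_{x_t\in J}e(x_t)^2=\Lambda^{-1}\int_JM_n^2+O_\prec(\theta rW).
$$

With $\xi_t(x)=g_x(x_t;u_t,v_t)$,

$$
\int_JM_n^2=\sum_t\int_J\xi_t^2+2\sum_t\int_JM_{t-1}\xi_t .
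$$

By (A.6), only $\lesssim\Lambda r$ indices contribute, and $\int_J|\xi_t|\prec a$ and $\int_J\xi_t^2\prec W$. The second sum is a martingale. By (A.1) and (A.12) it is

$$
\prec\sqrt{\Lambda r}\,\sqrt{\Lambda W}\,a=\Lambda rW\sqrt{h/r}\le\theta^{1/2}\Lambda rW .
$$

The first sum differs from its compensator by $\prec W\sqrt{\Lambda r}\le\theta\Lambda rW$. The compensator is $\int_J\sum_tQ_x(x_t)\,dx$, where $Q_x(z)=Eg_x(z;u,v)^2$. By (A.6) and (A.11), $\sum_tQ_x(x_t)=\Lambda V(h,x)+O_\prec(\theta\Lambda W)$. Therefore

$$
\sum_{x_t\in J}e(x_t)^2=\int_JV(h,x)\,dx+O_\prec(\theta^{1/2}rW).
$$

*Step (2): the product with the bias.* Let $\bar D$ be a power of two within a factor two of $\theta^{-1/4}\sqrt{W/\Lambda}$. It takes $O(\ell)$ possible values, so a union bound lets us treat it as nonrandom. Let $D_1$ be $D$ clipped to $[-\bar D,\bar D]$. Since $|D-D_1|\le D^2/\bar D$,

$$
\sum_{x_t\in J}(D-D_1)(x_t)\,e(x_t)\prec\theta^{1/4}\sum_{x_t\in J}D(x_t)^2 .
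$$

By (A.11) with $\psi=D_1/\bar D$, and (A.13),

$$
\sum_{x_t\in J}(D_1e)(x_t)=\int_JD_1M_n+O_\prec(\theta^{3/4}rW).
$$

The integral is a martingale and is $\prec\sqrt{\Lambda r}\,\bar Da\lesssim\theta^{1/4}rW$. Thus

$$
\sum_{x_t\in J}(D+e)^2(x_t)=\big(1+O_\prec(\theta^{1/4})\big)\sum_{x_t\in J}D(x_t)^2+\int_JV+O_\prec(\theta^{1/4}rW).
$$

Sum over the good stretches. Since $V\lesssim W$ and the bad stretches have total length $\prec\theta^6\sqrt n$, the lower bound follows.

*Step (3): bad stretches.* Suppose $wT\le n^{1/2-\eta}$. We bound $\sum e(x_t)^2$ over three kinds of cell in bad stretches. By Proposition 1(a) and $|D|\le\lambda h$, we always have $e(x_t)\prec a/w$.

- Cells with a central point hold $\lesssim w^2\theta^{-4}T$ observations in all. They contribute $\prec a^2\theta^{-4}T\le\theta^{46}\sqrt nW$.
- By (A.12), cells with a dense point contribute $\prec a^2$ each, plus a total of $\prec a^2(T+1)$ from the drift. Together this is $\prec\theta^6\sqrt nW$.
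- Every other cell holds $\prec w^2\theta^{-3}$ observations, by Lemma 2(a) and (A.3). It contributes $\prec\theta^{-3}a^2$, for a total of $\prec\theta^3\sqrt nW$.

Finally, $|(D+e)^2-D^2|\le\theta D^2+2\theta^{-1}e^2$. Together with Assumption 1.4, this gives the expansion. Q.E.D.

**Proof of Theorem 1.** Call a term *negligible* if it is $\prec\theta^{1/2}(\mathrm{SE}+\sqrt nW)$. By Assumption 1.4, such a term is $o_p(\mathrm{SE}+RW)$. We start from

$$
\mathrm{CV}_b-\sum_tu_t^2=\sum_t(\hat\mu-\mu+\zeta_{B(t)})^2(x_t)-2\sum_tu_t(\hat\mu-\mu+\zeta_{B(t)})(x_t). \tag{A.14}
$$

*Step (1): the sum of squares.* By Proposition 1, each cell contributes $\prec a^2$ to $\sum_t\zeta_{B(t)}(x_t)^2$. A cell of a good stretch contributes $\prec a^2b/(h\Lambda)\prec\theta^3a^2$. The total is $\prec\theta^3\sqrt nW$. By the Cauchy-Schwarz inequality, the first sum in (A.14) differs negligibly from $\mathrm{SE}$.

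*Step (2): the cross term on bad stretches.* Lemma 3 and the Cauchy-Schwarz inequality over cells bound the contribution of $\hat\mu-\mu$ by $O_\prec\big((\theta^6\sqrt n\,\mathrm{SE}/h)^{1/2}\big)$. Proposition 1(b) bounds that of $\zeta$ by $O_\prec(\theta^6\sqrt n\,a/h)$. Both are negligible.

*Step (3): removing the random denominators.* Let $J$ be good, and let $\mathrm{SE}_J$ be its share of $\mathrm{SE}$. Write $\hat\mu-\mu=D+e$. Since $D$ is nonrandom and $rW\ge1/\theta$, (A.1) and (A.13) give

$$
\sum_{x_t\in J}u_tD(x_t)\prec(\mathrm{SE}_J+rW)^{1/2}\le\theta^{1/2}(\mathrm{SE}_J+rW).
$$

The function $e-M_n/\Lambda$ is tame. By (A.13) and Lemma 3, replacing $e$ by $M_n/\Lambda$ costs $\prec\theta a$ per cell, hence $\prec\theta rW$ on $J$.

Let $B=(p,q]$ visit $J$. By (A.2), it stays within $r$ of $J$. Put $X_t^\circ=X_p+v_{p+1}+\dots+v_t$ for $p\le t\le q$. Let $L_B$ and $A_B$ be the contributions of $B$ to $L$ and $Le$. Then

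$$
(L-L_B)\zeta_B=-A_B+eL_B .
$$

Define

$$
A_B^\circ(x)=M_q(x)-M_p(x)+\Psi_x(X_p)-\Psi_x(X_q^\circ).
$$

By (A.4) and (A.5), and because $w\delta\lesssim\theta$ on $J$,

$$
A_B-A_B^\circ\lesssim b\delta\lambda(h+1/h)\prec\theta a\sqrt b/h .
$$

On $J$ we also have $L_B\lesssim b/h\prec\theta^3\Lambda$ and $eL_B\prec\theta a\sqrt b/h$. With (A.12) and Proposition 1(a), these bounds give

$$
(\zeta_B+A_B^\circ/\Lambda)(x_t)\prec\theta a\sqrt b/(h\Lambda)\qquad(t\in B,\ x_t\in J).
$$

By Proposition 1(b), replacing $\zeta_B$ by $-A_B^\circ/\Lambda$ costs $\prec\theta rW$ on $J$. What remains of the cross term is $\Lambda^{-1}(S_1+S_2+S_3)$, where $(p,q]=B(t)$ and

$$
S_1=\sum_{x_t\in J}u_t\big[M_p(x_t)-\Psi_{x_t}(X_p)\big],\quad S_2=\sum_{x_t\in J}u_t(M_n-M_q)(x_t),\quad S_3=\sum_{x_t\in J}u_t\Psi_{x_t}(X_q^\circ).
$$

*Step (4): the martingale terms.* The coefficients of $u_t$ in $S_1$ are predictable and $\prec\sqrt{\Lambda W}$. Hence $S_1\prec\Lambda\sqrt{rW}\le\theta^{1/2}\Lambda rW$.

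Reversing the order of summation gives $S_2=\sum_i\Phi_i(x_i;u_i,v_i)$. Here

$$
\Phi_i(z;u,v)=\sum_t1\{x_t\in J\}\,u_t\,g_{x_t}(z;u,v),
$$

with $t$ running over the blocks before $B(i)$. For fixed $(z,u,v)$ this is a martingale sum in $t$. By (A.1) and (A.6), it is $\prec\sqrt{\Lambda W}$ uniformly for $|u|,|v|\le\ell^2$. It is smaller than every power of $n$ unless $z$ is within $r$ of $J$.

The function $\Phi_i$ is $\mathcal F_{i-1}$-measurable and $Eg_x(z;u,v)=0$. So $S_2$ is a martingale in $i$. A second application of (A.1) gives $S_2\prec\Lambda\sqrt{rW}$.

*Step (5): the feedback term.* Telescope:

$$
\Psi_{x_t}(X_q^\circ)=P^{q-t}\Psi_{x_t}(X_t^\circ)+\sum_{t<i\le q}\Big[P^{q-i}\Psi_{x_t}(X_{i-1}^\circ+v_i)-P^{q-i+1}\Psi_{x_t}(X_{i-1}^\circ)\Big].
$$

By (A.5), each bracket is $\prec a/w$. As for $S_2$, fix $i$ and the values of $(X_{i-1}^\circ,v_i)$, and sum against $1\{x_t\in J\}u_t$ over $t<i$ in the block. The result is $\prec\sqrt b\,a/w\prec a$, uniformly in those values. These inner sums are martingale differences in $i$, and $\lesssim\Lambda r$ of them can be nonzero. Their total is $\prec a\sqrt{\Lambda r}\le\Lambda\sqrt{rW}$.

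The same bound holds for the sum of the terms $1\{x_t\in J\}u_tP^{q-t}\Psi_{x_t}(X_t^\circ)$ after centering given $\mathcal F_{t-1}$. For $x_t\in J$, the conditional mean is $E[uP^{q-t}\Psi_x(y+v)]$, evaluated at $x=x_t$ and $y=X_{t-1}^\circ=x_t+O(b\delta)$. By (A.5) and $Eu=0$, its Lipschitz constant in $y$ is $\lesssim\lambda w/h$. It therefore equals $\gamma_{q-t}(x_t)+O_\prec(\theta W)$.

Summing over the good stretches, and writing $q(t)$ for the end of $B(t)$, we have shown that

$$
\mathrm{Gap}_b(h)=-2\sum_{J\text{ good}}\frac1{\Lambda_J}\sum_{x_t\in J}\gamma_{q(t)-t}(x_t)+\text{negligible terms}. \tag{A.15}
$$

*Step (6): evaluation.* The blocks visiting $J$ stay within $r$ of it, so there are $\lesssim\Lambda r/b$ of them. By (A.9), each contributes $\lesssim b^{3/4}W^{1/2}$. The sum in (A.15) is thus

$$
\lesssim Rb^{-1/4}W^{1/2}\le(h^2/b)^{1/4}RW .
$$

This proves (b).

Suppose that $\mu$ has constant slope $\kappa$. A block of length $b$ contained in $J$ contributes exactly $b\kappa c_b(h)$. The other observations in $J$ belong to the last block or lie within $O_\prec(w)$ of an endpoint of $J$. Their number is $\prec b+\Lambda w\prec\theta\Lambda r$. By (A.9) and (A.11), the sum in (A.15) differs negligibly from $\kappa c_b(h)R=c_b(h)\Delta$.

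Finally, let $b=1$. The function $\gamma_0$ is tame and $\lesssim W$. By (A.11), the sum in (A.15) differs negligibly from $\int_{\mathcal R}\gamma_0$.

Now $\gamma_0(x)$ is the value at $G_x(x+\cdot)$ of the linear functional $G\mapsto E[u\Psi(v)]$, which is $\lesssim\sup|G|+\sup|\Gamma|$. Since $\int_{\mathcal R}(\mu(x+z)-\mu(x))\,dx=z\Delta+O(\lambda z^2)$,

$$
\int_{\mathcal R}G_x(x+z)\,dx=\Delta\,zK_h(z)+O\big(\lambda(z^2+h^2)K_h(z)\big).
$$

The functional maps $zK_h(z)$ to $c_1(h)$. It maps the remainder to $O(\lambda hw)=O(a)$, which is negligible. This proves (a). Q.E.D.

**Proof of Lemma 5.** Conditioning on $v$ gives $V(h,x)\ge E\operatorname{var}(u|v)\|K_h\|_2^2\gtrsim1/h$. This proves (a).

By (A.8), $V^{1/2}\ge\|\Gamma_x\|_2/C-Ch^{-1/2}$. Combining the two bounds, $V\gtrsim1/h+\|\Gamma_x\|_2^2$.

Let $\psi\not\equiv0$ be smooth and odd, supported in $[-1,1]$ and nonnegative on $[0,1]$. Put $F(z)=\psi((z-x)/h)/K_h(z-x)$. In case (b), for $|x|\le\varepsilon\sqrt n/2$,

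$$
\lambda h^2\lesssim\Big|\int G_xF\Big|=\Big|\int\Gamma_xF'\Big|\lesssim\|\Gamma_x\|_2\sqrt h .
$$

So $V(h,x)\gtrsim W$ for these $x$. Since $0\in\mathcal R$, they cover a length of at least $\min(R,\varepsilon\sqrt n)/2$ in $\mathcal R$. As $R=O_p(\sqrt n)$, Assumption 2 follows. Q.E.D.

**Proof of Theorem 2.** Lemma 4 and Assumption 2 give $\sup_HRW/\mathrm{SE}=O_p(1)$. In particular, $\inf_H\mathrm{SE}\to_p\infty$. By Theorem 1(b),

$$
\varepsilon_n=\sup_{h\in H}|\mathrm{Gap}_{b(h)}(h)|/\mathrm{SE}(h)\to_p0 .
$$

The definition of $\hat h_*$ gives $(1-\varepsilon_n)\mathrm{SE}(\hat h_*)\le(1+\varepsilon_n)\inf_H\mathrm{SE}+1$. Q.E.D.

### A.3 Proofs of Sections 4 and 5

**Proof of Theorem 3.** Assumptions 1.2 and 1.3 are immediate, with a fixed $\lambda\ge1$. Thus $W\asymp h^{-1}+h^3$.

*Step (1): recurrence.* We use Lamperti's test functions. By Taylor's formula, as $|x|\to\infty$,

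$$
E|\mu(x)+v|^p-|x|^p=\tfrac12p\sigma_v^2\,\big(p-2\beta+o(1)\big)|x|^{p-2}. \tag{A.16}
$$

Let $2\beta<p\le2$ and take $x_*$ large. The function $\max(|x|,x_*)^p$ has expected increment $\gtrsim(1+|x|)^{p-2}$ everywhere. This follows from (A.16) when $|x|>x_*$, and from $f>0$ otherwise.

With $p=2$, optional stopping gives $\Pr\{R\le\varepsilon\sqrt n\}\lesssim\varepsilon^2+o(1)$, which is Assumption 1.4. For general $p$, we obtain

$$
E\sum_t(1+|x_t|)^{p-2}\lesssim n^{p/2}.
$$

Hence $T$, and the number of visits to a compact set, are $O_p(n^{\beta+\varepsilon})$ for every $\varepsilon>0$.

Now let $0<p<2\beta$. The expected increment of $|x|^p$ is at most $-(1+|x|)^{p-2}/C+C1_{\mathcal C}(x)$ for a compact interval $\mathcal C$. The transition density is positive and continuous, so the chain is irreducible and compact sets are small. We use three facts from Meyn and Tweedie (2009, Chapters 9, 10 and 17):

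- Such a chain is Harris recurrent if a function tending to infinity has nonpositive expected increments off a compact set.
- Its invariant measure is finite on compact sets and satisfies $\pi(F)=\int_{\mathcal C}\pi(dx)\,E_x\sum_{0\le t<t_{\mathcal C}}F(X_t)$, where $t_{\mathcal C}$ is the return time to $\mathcal C$.
- If $N$ counts the visits to $\mathcal C$ and $\pi(\mathcal C)=1$, then $N^{-1}\sum_tF(x_t)\to\pi(F)$ almost surely for $F\in L^1(\pi)$.

Summing the increment bound over an excursion gives

$$
\int(1+|x|)^{p-2}\pi(dx)<\infty . \tag{A.17}
$$

By optional stopping, the chain leaves $[-z,z]$ before its $m$-th visit to $\mathcal C$ with probability $\lesssim m/z^p$. Taking $z=\sqrt n/\ell$ shows that $N\ge n^{p/2-\varepsilon}$ with probability tending to one. The ratio limit transfers this to any compact interval of positive length. The number of visits is therefore $n^{\beta+o_p(1)}$.

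*Step (2): the variance.* By (A.8), $V(h,x)\gtrsim1/h$ for small $h$. Applying (A.8) to the bounded part $d$ of $\mu$ gives

$$
|V(h,x)^{1/2}-V_1(h)^{1/2}|\lesssim h^{-1/2}+h^{1/2}.
$$

By (3) and (A.7), $V_1(h)\asymp h^3$ for large $h$. So $V(h,x)\gtrsim W$ for both small and large $h$.

For $h$ in a compact subset of $(0,\infty)$, the same difference tends to zero uniformly as $|x|\to\infty$, because $d(x)\to0$. Thus $R^{-1}\int_{\mathcal R}V\to_pV_1$ locally uniformly. The function $V_1$ is continuous. It is positive because $v$ is unbounded, whereas $Z(\xi)$ is a bounded random variable for each $\xi\ne0$.

With probability tending to one, therefore, $\int_{\mathcal R}V\gtrsim RW$ for all $h\in H_n$. Theorem 2 gives (a), and Lemma 4 gives $\mathrm{SE}\gtrsim RW$.

Also $\Delta=R+O(1)$ and $|c_1(h)|\lesssim1+h$. Hence, for every $\varepsilon>0$, there are $0<h_0<h_1<\infty$ such that, with probability tending to one,

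$$
|\mathrm{Gap}_1(h)|\le\varepsilon\,\mathrm{SE}(h)\qquad\text{for all }h\in H_n\setminus[h_0,h_1]. \tag{A.18}
$$

*Step (3): $\beta>1/2$.* By (A.18) and Theorem 1(a), it suffices to prove that $\inf_{[h_0,h_1]}\mathrm{SE}/R\to_p\infty$. The argument for Theorem 2 then applies.

Fix $p\in(1,2\beta)$. By (A.17) and the ratio limit, the measures $N^{-1}\sum_t(1+|x_t|)^{-1}\delta_{x_t}$ converge weakly to $(1+|x|)^{-1}\pi(dx)$, almost surely. The noise part of $\hat\mu$ vanishes on compact sets by (A.10). Hence, uniformly on compact sets of $(x,h)$,

$$
\hat\mu(x)\to_p\mu_h(x):=\int\mu\,d\nu_x,\qquad\nu_x(dy)=\frac{K_h(y-x)\pi(dy)}{\pi_h(x)},\qquad\pi_h=K_h*\pi .
$$

We claim that $\mu_h\not\equiv\mu$ for every $h$. Otherwise, since $\int y\,\nu_x(dy)=x+h^2(\log\pi_h)'(x)$,

$$
h^2(\log\pi_h)'(x)=d(x)-\int d(y)\,\nu_x(dy).
$$

The right side is bounded. Therefore

$$
\int e^{\pm(y-x)}\nu_x(dy)=e^{h^2/2}\,\pi_h(x\pm h^2)/\pi_h(x)
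$$

is bounded in $x$. By (4), the right side of the previous display is then $o(1/|x|)$. So $\pi_h(x)=|x|^{o(1)}$. But (A.17) implies $\int(1+|x|)^{p-2}\pi_h(x)\,dx<\infty$ with $p>1$, a contradiction.

The measure $\pi$ has full support. By continuity and compactness, some bounded interval $J$ satisfies $\inf_{h\in[h_0,h_1]}\int_J(\mu_h-\mu)^2d\pi>0$. Hence $\mathrm{SE}\gtrsim N$ on $[h_0,h_1]$, with probability tending to one. Since $N/R\to_p\infty$, (b) follows.

*Step (4): $\beta<1/2$ or $d\equiv0$.* Now $T=O_p(n^{1/2-\varepsilon})$ for some $\varepsilon>0$, taking $\alpha=0$ when $d\equiv0$. For $h$ in a compact set, $\sum_tD(x_t)^2\lesssim T$. Apply Lemma 4 with a value of $\eta$ below $\varepsilon$. Together with Step (2) and Theorem 1(a), it gives both limits in (c).

The functions $V_1$ and $V_1-2c_1$ are smooth and diverge at zero and infinity. By (A.18) and $\mathrm{SE}\gtrsim RW$, the bandwidth $\hat h$ stays in a compact subset of $(0,\infty)$ with probability tending to one. It therefore approaches the compact set $\mathcal M$ of minimizers of $V_1-2c_1$.

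A point of $\mathcal M$ that also minimized $V_1$ would be a zero of $c_1'$. If there is no such zero, then $\min_{\mathcal M}V_1>\min V_1$, which is the claimed failure.

For Gaussian $v$, we have $E[vZ(\xi)]=\sigma_v^2\xi^2/(e^{\sigma_v^2\xi^2/2}-1)$. This is positive and decreasing in $|\xi|$. Hence

$$
\frac{c_1(h)}h=\frac1{2\pi}\int e^{-s^2/2}E[vZ(s/h)]\,ds
$$

is positive and nondecreasing, and $c_1'>0$. Q.E.D.

**Proof of Theorem 4.** Here $D=0$, $T=0$, $\lambda=\kappa_n$ and $\Delta=\kappa_nR$. Put $y=2\kappa_nh^2/(\sigma_u\sigma_v)$. We claim that, uniformly in $h\in H_n$,

$$
V_{\kappa_n}(h)=\frac{\sigma_u^2(1+2\rho y+y^2)}{2\sqrt\pi\,h}+o(W),\qquad2\kappa_nc_{b(h)}(h)=\frac{\sigma_u^2\cdot2(\rho-\rho_\tau)y}{2\sqrt\pi\,h}+o(W). \tag{A.19}
$$

It is enough to check this along sequences on which $h$ is bounded or tends to infinity.

If $h$ is bounded, then $y\to0$. Both statements follow from $\kappa_n\to0$, (A.8) and $|c_b|\lesssim w$.

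If $h\to\infty$, substitute $\xi=s/h$ in (2) and (3). For fixed $s$,

$$
\frac1b\sum_{j<b}\varphi(s/h)^j\to\int_0^1e^{-\tau ts^2/2}dt .
$$

By (A.7) and dominated convergence,

$$
V_{\kappa_n}(h)=\frac{E(u+2\kappa_nh^2v/\sigma_v^2)^2}{2\sqrt\pi\,h}+o(W),\qquad\frac{c_b(h)}h\to\sqrt{\frac2\pi}\,\frac{\rho\sigma_u}{\sigma_v}\int_0^1\frac{dt}{\sqrt{1+\tau t}} .
$$

The last integral is $2/(1+\sqrt{1+\tau})$. This proves (A.19).

Since $|\rho_\tau|\le|\rho|<1$, both $1+2\rho y+y^2$ and $1+2\rho_\tau y+y^2$ are of exact order $a^2$. Lemma 4 and Theorem 1(a) now give, uniformly in $h\in H_n$,

$$
\mathrm{SE}(h)=A_nF_\rho(y)(1+o_p(1)),\qquad\mathrm{CV}_{b(h)}(h)-\sum_tu_t^2=A_nF_{\rho_\tau}(y)(1+o_p(1)).
$$

The factor $A_n=R\sigma_u^2\sqrt{\kappa_n/(2\pi\sigma_u\sigma_v)}$ does not depend on $h$, and it diverges in probability.

By (5), the admissible values of $y$ eventually cover every compact subset of $(0,\infty)$. Each of $F_\rho$ and $F_{\rho_\tau}$ has a unique minimizer and diverges at zero and infinity. The two limits in the theorem follow.

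The map $\rho\mapsto y_\rho$ is strictly decreasing, and $\rho_\tau=\rho$ only when $\rho=0$. As $\rho\downarrow-1$, we have $F_\rho(y_\rho)\to F_{-1}(1)=0$, whereas $y_{\rho_\tau}$ stays away from one. So the ratio diverges. Finally, (A.19) verifies Assumption 2 with $H=H_n$, and Theorem 2 applies to $\hat h_*$. Q.E.D.
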